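\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[vmargin={2.8cm,3.3cm},left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Sequential MCMC with Exponentially Many Modes]{Non-asymptotic Error Bounds for Sequential MCMC with Tempered Transitions and Exponentially Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65C05, 60J22, 60J60, 47D08}
\keywords{Sequential Monte Carlo, tempered transitions, metastability, spectral gap, Feynman-Kac formula, dimension dependence}

\begin{abstract}
We prove error bounds for a Sequential MCMC method which contain neither the number of modes of the target nor a lower bound on their weights. The mutation steps use Neal's tempered transitions, turned back at a temperature where the modes are still metastable. We assume a fixed partition into modes, local Poincar\'e inequalities, moment bounds for the energy and a polynomially small probability of leaving a mode. The mutation kernel then inherits the spectral gap of a Metropolis chain on the set of modes. If this chain and the high-temperature dynamics have polynomial relaxation times, the total cost is polynomial. We verify the conditions for products of multimodal factors with Arrhenius-type rates and for Langevin dynamics of weakly interacting multi-well systems. The cost is polynomial in both dimension and inverse temperature, with a degree depending on the one-site landscape. For one such product, standard Sequential MCMC, simulated tempering and parallel tempering are all exponentially slow.
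\end{abstract}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods are slow when the target distribution has modes which are separated by high barriers. Sequential MCMC methods (Del Moral, Doucet and Jasra \cite{DDJ06}) address this by tempering. A cloud of particles is moved through the distributions $\mu_b\propto e^{-bH}\mu_0$, $0\le b\le\beta$. MCMC steps equilibrate the particles within the modes, and resampling corrects the weights of the modes. One would like to know that this works in high dimensions when the MCMC dynamics mixes only locally.\bigskip

Schweizer \cite{S12a}, following Eberle and Marinelli \cite{EM13}, derived error bounds from the stability of Feynman-Kac propagators. For $d$-fold product measures he obtained a cost of order $d^3$, assuming global mixing. Since then, dimension and multimodality have mostly been studied separately. Under global mixing, the dependence on the dimension is analyzed in \cite{BCJ14,MMS23,LCV26}. Under local mixing there are bounds for Sequential MCMC \cite{S12b,PJT19,MS24,LS24} and for simulated and parallel tempering \cite{WSH09a,GLR18}. These depend on the number of modes, on the smallest weight of a mode, or on the factor by which the weight of a mode can grow with $b$. The low-temperature results in \cite{HIS25,AIJSW26,Son26} have constants which depend on the potential and hence on the dimension.\bigskip

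The two difficulties appear together already for a product of $d$ bimodal measures. It has $2^d$ modes. Suppose that the weights of the two wells keep changing after transitions between them have become rare. Then the mode weights at the freezing temperature and at the target temperature are nearly singular, and resampling needs exponentially many particles to get from one to the other. Proposition \ref{propLower} makes this precise. So the bounds above cannot be repaired by a better analysis of the same algorithm.\bigskip

We show that the obstruction disappears with a different mutation step, built from the same MCMC kernels and from evaluations of $H$. The step is a tempered transition in the sense of Neal \cite{N96}: a particle is heated, cooled again, and the result is accepted or rejected. The usual purpose of heating is to forget the current mode. We instead turn back at an inverse temperature $a$ where changes of mode are still rare, but only polynomially rare. In a product, few coordinates then change their well, and the contributions of the others to the acceptance probability nearly cancel between heating and cooling.\bigskip

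Our main result, Theorem \ref{thmGap}, does not need a product structure. Consider a fixed partition of the state space into any number of modes. Assume that for $a\le b\le\beta$ the dynamics satisfies a local Poincar\'e inequality and rarely leaves a mode, and that the energy has bounded mean and variance in each mode. The theorem compares the mutation kernel with a Metropolis-Hastings chain on the set of modes. This chain proposes according to the transition probabilities at $a$ and has the mode weights at $b$ as its target. Thus barriers matter only at the turning temperature, and the mode weights at $a$ and $b$ may be nearly singular. Theorem \ref{thmError} gives the resulting error bound for the particle system when the mode chain, and the dynamics for $b\le a$, have spectral gaps. The algorithm needs the constants in these assumptions, but no knowledge of the modes.\bigskip

We apply this to two classes of targets with exponentially many modes. Theorem \ref{thmProduct} covers products of factors on arbitrary state spaces which mix locally, have boundedly many modes and obey Arrhenius-type bounds. Theorem \ref{thmLangevin} covers exactly simulated Langevin dynamics for interacting multi-well systems, for instance under Dobrushin's condition. In both cases the cost is polynomial in $d$ and $\beta$. The degree depends on the one-site landscape, and we have not optimized it or the numerical constants. If the coordinates are known, these examples can also be treated by tailor-made coordinatewise moves. The point here is that only the $d$-dimensional dynamics and the total energy are used. To our knowledge, these are the first polynomial bounds for a general-purpose tempering method in a regime where the mode weights at high and low temperature are nearly singular.\bigskip

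Tempered transitions and their reversibility are due to Neal \cite{N96}, and their tuning is studied in \cite{BFH12}. The weights involved are those of annealed importance sampling \cite{N01}. A Metropolis chain on the set of modes is also the idea behind basin hopping \cite{WD97} and mode jumping \cite{TH01}, which rely on local optimization. Our comparison of Dirichlet forms is in the spirit of the decomposition theorem of Jerrum, Son, Tetali and Vigoda \cite{JSTV04}. Counting a transition only after the chain has stayed in the new mode for a while is borrowed from the theory of parallel replica dynamics \cite{LLLP12}.\bigskip

Section \ref{secPrelim} describes the model and the algorithm. Section \ref{secError} reduces the error of the particle system to spectral gaps of the mutation kernels. Section \ref{secStab} proves stability of Feynman-Kac propagators which are killed on leaving a mode. Section \ref{secMain} contains the main results, and Section \ref{secDim} the applications and lower bounds.

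\section{Preliminaries}\label{secPrelim}

\subsection{Notation}

Let $E$ be a Polish space. We write $\mu(f)=\int f\,d\mu$, and $\|f\|_{\sup}$ for the supremum norm. The Dirichlet form of a $\mu$-reversible Markov kernel $K$ is
\[
\cE_K(f)=\mu\big(f\,(f-Kf)\big)=\frac12\iint (f(x)-f(y))^2\,\mu(dx)K(x,dy).
\]
We say that $K$ has spectral gap at least $\rho$ if $\rho\Var_\mu(f)\le\cE_K(f)$ for all $f\in L_2(\mu)$. We call $K$ positive if $\mu(fKf)\ge0$ for all such $f$. Lazy kernels and the transition kernels of reversible diffusions are positive. A positive kernel with spectral gap at least $\rho$ contracts the $L_2$-norm of centered functions by the factor $1-\rho$.

\subsection{The Measure-Valued Model}

Fix a probability measure $\mu_0$ on $E$, a measurable energy $H:E\to[0,\infty)$ and $\beta\ge1$. For $0\le b\le\beta$ let
\[
\mu_b(dx)=Z_b^{-1}e^{-bH(x)}\mu_0(dx),\qquad Z_b=\mu_0(e^{-bH}),
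\]
and let $K_b$ be a positive $\mu_b$-reversible Markov kernel. The target is $\mu_\beta$. We assume that we can sample from $\mu_0$, evaluate $H$ and simulate steps of the kernels $K_b$.

\subsection{The Interacting Particle System}\label{secIPS}

Let $\beta_j=j\beta/J$ for $0\le j\le J$, and let $\hat K_j$ be a Markov kernel with stationary distribution $\mu_{\beta_j}$. The algorithm starts from $N$ independent samples of $\mu_0$. At level $j=1,\dots,J$ it draws $N$ particles independently from the current ones, with probabilities proportional to $e^{-(\beta_j-\beta_{j-1})H}$, and moves them independently with $\hat K_j$. Let $\eta_j^N$ be the empirical measure of the particles at level $j$. With $\bar g_j=d\mu_{\beta_j}/d\mu_{\beta_{j-1}}$, define the weighted empirical measures and the Feynman-Kac propagators by
\[
\nu_j^N=\Big(\prod_{i=1}^{j}\eta_{i-1}^N(\bar g_i)\Big)\eta_j^N,\qquad q_{j-1,j}f=\bar g_j\hat K_jf,\qquad q_{j,k}=q_{j,j+1}\cdots q_{k-1,k},
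\]
with $q_{k,k}$ the identity. For bounded $f$, the process $(\nu_j^N(q_{j,k}f))_{0\le j\le k}$ is a martingale with mean $\mu_{\beta_k}(f)$, see \cite[Section 2.4]{S12a}. The quantity $Z_\beta\,\nu_J^N(1)$ can be computed from the particles and is the usual estimator of $Z_\beta$.

\subsection{Tempered Transitions}\label{secTT}

Fix a turning point $a\in[0,\beta)$, integers $n,s\ge1$ and a $\mu_a$-reversible Markov kernel $P$, for instance a power of $K_a$. Put $\hat P=K_a^sPK_a^s$. For $b\in(a,\beta]$ let
\[
\tau=(b-a)/n,\qquad b_k=a+k\tau\quad(0\le k\le n).
\]
A \emph{cooling path} from $y_0$ is a Markov chain $y=(y_0,\dots,y_n)$ with $y_k\sim K_{b_k}(y_{k-1},\cdot)$. Its weight is
\[
W(y)=\frac{Z_a}{Z_b}\exp\Big(-\tau\sum_{k=0}^{n-1}H(y_k)\Big).
\]
One step of the kernel $T_b$ from $x\in E$ is performed as follows:
\begin{itemize}
\item[(i)] Set $y_n=x$ and draw $y_{k-1}\sim K_{b_k}(y_k,\cdot)$ for $k=n,\dots,1$.
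\item[(ii)] Draw $y_0'\sim\hat P(y_0,\cdot)$, and then a cooling path $y'$ from $y_0'$.
\item[(iii)] Move to $y_n'$ with probability $\min(1,W(y')/W(y))$. Otherwise stay at $x$.
\end{itemize}
The normalizing constants cancel in (iii). We will use Neal's reversibility argument in the following form, which involves cooling paths only.

\begin{lem}\label{lemTT}
Let $(Y_0,Y_0')\sim\mu_a(dy)\hat P(y,dy')$, and let $Y$ and $Y'$ be conditionally independent cooling paths from $Y_0$ and $Y_0'$. Then $T_b$ is $\mu_b$-reversible and
\begin{equation}\label{eqTT}
\cE_{T_b}(f)=\frac12\,\E\Big[\min\big(W(Y),W(Y')\big)\,\big(f(Y_n)-f(Y_n')\big)^2\Big].
\end{equation}
\end{lem}

\begin{proof}
By the reversibility of $K_{b_k}$,
\[
\mu_{b_k}(dy_k)K_{b_k}(y_k,dy_{k-1})=\frac{Z_{b_{k-1}}}{Z_{b_k}}\,e^{-\tau H(y_{k-1})}\,\mu_{b_{k-1}}(dy_{k-1})K_{b_k}(y_{k-1},dy_k).
\]
Apply this for $k=n,\dots,1$. It follows that for $x\sim\mu_b$ the pair $(y,y')$ from steps (i) and (ii) has density $W(y)$ with respect to the law of $(Y,Y')$. On the event of acceptance the density is $\min(W(y),W(y'))$. Both this function and the law of $(Y,Y')$ are symmetric, which gives the two claims.
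\end{proof}

\section{Non-asymptotic Error Bounds}\label{secError}

The explicit bounds in \cite{S12a} require hyperbounded mutation kernels, while we will only obtain spectral gaps. We therefore need the following auxiliary variant. Its proof combines the bootstrap argument of \cite[Section 3]{S12a} with a second moment recursion of the kind used in \cite{CDG11}.

\begin{prop}\label{propSMC}
Assume that $J\ge\beta\mu_0(H)$ and that each $\hat K_j$ contracts centered functions in $L_2(\mu_{\beta_j})$ by the factor $e^{-3}$. If $N\ge52(J+1)$, then for bounded $f$
\begin{equation}\label{eqSMC}
\begin{aligned}
\E\big[(\eta_J^N(f)-\mu_\beta(f))^2\big]&\le\frac{106(J+1)}{N}\,\|f-\mu_\beta(f)\|_{\sup}^2,\\
\E\big[(\nu_J^N(1)-1)^2\big]&\le\frac{50(J+1)}N.
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
We write $\|\cdot\|_p$ for the $L_p$-norm at the level to which a function belongs. Since $\mu_b(H)$ decreases in $b$, Jensen's inequality gives $\bar g_j\le e^{\beta\mu_0(H)/J}\le e$. Hence $\|q_{j,k}f\|_{\sup}\le e^{k-j}\|f\|_{\sup}$. The propagators map centered functions to centered functions, so for centered $f$
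\begin{equation}\label{eqDecay}
\|q_{j,k}f\|_2\le e^{-5(k-j)/2}\|f\|_2,\qquad
\|q_{j,k}f\|_4^2\le\|q_{j,k}f\|_{\sup}\|q_{j,k}f\|_2\le4^{-(k-j)}\|f\|_{\sup}^2 .
\end{equation}
From $q_{j,k}1=1+\sum_{i=j}^{k-1}q_{j,i}(\bar g_{i+1}-1)$ and $|\bar g_{i+1}-1|\le2$ we get $\|q_{j,k}1\|_4\le5$. Splitting a general bounded $f$ into its mean and its centered part gives
\begin{equation}\label{eqProd}
\|q_{j,k}1\cdot q_{j,k}f\|_2\le25\,|\mu_{\beta_k}(f)|+e^{-3(k-j)/2}\|f\|_2\le26\|f\|_2 .
\end{equation}

Let $\Psi_j(h)=\E[\nu_j^N(1)\nu_j^N(h)]$. Given the past, the particles at level $j$ are independent and identically distributed, and $\nu_j^N(1)$ is known. Summing the conditional covariances of the martingale increments, we find
\begin{equation}\label{eqCov}
\E[\nu_k^N(f)\nu_k^N(f')]\le\mu_{\beta_k}(f)\mu_{\beta_k}(f')+\frac1N\sum_{j=0}^k\Psi_j(q_{j,k}f\cdot q_{j,k}f')
\end{equation}
whenever $f,f'\ge0$ or $f=f'$. Let $\Lambda$ be the smallest constant with $\Psi_k(h)\le\Lambda\|h\|_2$ for all $k$ and all bounded $h\ge0$. It is finite because $\nu_k^N(1)\le e^k$. By \eqref{eqCov} with $f'=1$ and by \eqref{eqProd}, $\Lambda\le1+26(J+1)\Lambda/N$. Thus $\Lambda\le2$.

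Now \eqref{eqCov} yields $\Var(\nu_J^N(f))\le\frac2N\sum_j\|q_{j,J}f\|_4^2$. For $f=1$ this is the second claim. For centered $f$ the right hand side is at most $3\|f\|_{\sup}^2/N$ by \eqref{eqDecay}. The first claim follows from $\eta_J^N(f)=\nu_J^N(f)+(1-\nu_J^N(1))\eta_J^N(f)$.
\end{proof}

\section{Stability within a Mode}\label{secStab}

\subsection{The Setting}

Let $(A_z)_{z\in\mathcal Z}$ be a finite or countable measurable partition of $E$ with $\mu_0(A_z)>0$. We call the sets $A_z$ modes and write
\[
\pi_b(z)=\mu_b(A_z),\qquad\mu_b^z=\mu_b(\,\cdot\,|A_z).
\]
Let $\Pi_b$ be the conditional expectation given the partition, so that $\Pi_bf=\mu_b^z(f)$ on $A_z$. We make three assumptions. The first one allows unbounded energies.

\begin{ass}\label{assEnergy}
There is $L\ge1$ such that $\mu_0(H)\le L$, and such that $\mu_b^z(H)\le L$ and $\Var_{\mu_b^z}(H)\le L$ for all $z$ and all $b\in[a,\beta]$.
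\end{ass}

The second one is local mixing. It holds, for example, if the restrictions of $K_b$ to the modes have spectral gaps at least $\lambda$.

\begin{ass}\label{assLocal}
There is $\lambda\in(0,1]$ such that for all $b\in[a,\beta]$ and $f\in L_2(\mu_b)$
\begin{equation}\label{eqLocal}
\lambda\,\|f-\Pi_bf\|_{L_2(\mu_b)}^2=\lambda\sum_z\pi_b(z)\Var_{\mu_b^z}(f)\le\cE_{K_b}(f).
\end{equation}
\end{ass}

The third one is metastability. The probability of leaving a mode only has to be polynomially small.

\begin{ass}\label{assMeta}
There is $\kappa\le10^{-10}\lambda^2/(\beta^2L)$ such that for all $z$ and all $b\in[a,\beta]$
\begin{equation}\label{eqEscape}
\int K_b(x,E\setminus A_z)\,\mu_b^z(dx)\le\kappa .
\end{equation}
\end{ass}

These assumptions are in force in this section and the next. We choose
\begin{equation}\label{eqn}
n=\lceil10^5\beta^2L/\lambda\rceil
\end{equation}
and abbreviate
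\[
\delta^2=\frac{2\lambda}{10^5\,n},\qquad\gamma=\exp(10^{-5}\lambda),\qquad\omega=\frac{8\delta}\lambda .
\]
Then $\kappa\le\delta^2$ and $\delta\le2\cdot10^{-5}\lambda$.

Let $M_{b,z}f=1_{A_z}K_b(1_{A_z}f)$ be the kernel killed on leaving $A_z$. It is self-adjoint and positive on $L_2(\mu_b^z)$. Writing $1-M^t1=\sum_{j<t}M^j(1-M1)$ shows that
\begin{equation}\label{eqSurvive}
\mu_b^z(M_{b,z}^t1)\ge1-t\kappa\qquad\text{for all }t\ge1 .
\end{equation}

\subsection{$L_2$-Stability of Killed Feynman-Kac Propagators}

We follow the mean and the standard deviation of a density through one step of reweighting and killed motion. The next lemma shows that the densities whose standard deviation is at most $\omega$ times their mean form an attracting cone, and that the mean hardly changes inside this cone.

\begin{lem}\label{lemCone}
Let $b,b'\in[a,\beta]$, $\alpha=\mu_b^z$, $\alpha'=\mu_{b'}^z$ and $g=d\alpha'/d\alpha$. Assume that $g\le\gamma$ and $\|g-1\|_{L_2(\alpha)}\le\delta$. For $0\le h\in L_2(\alpha)$ and $p\in\{0,1\}$ put $h'=M_{b',z}(g^ph)$. Let $u,v$ be the mean and standard deviation of $h$ under $\alpha$, and $u',v'$ those of $h'$ under $\alpha'$. Then
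\begin{align}
|u'-u|&\le4\delta^2u+5\delta v,\label{eqMean}\\
v'-\omega u'&\le(1-\lambda/2)(v-\omega u).\label{eqCone}
\end{align}
\end{lem}

\begin{proof}
Let $\bar h=g^ph$, with mean $\bar u$ and standard deviation $\bar v$ under $\alpha'$. We have
\[
\bar u=u\,\alpha(g^{p+1})+\alpha\big((g^{p+1}-1)(h-u)\big),
\]
where $1\le\alpha(g^{p+1})\le1+\delta^2$ and $\|g^{p+1}-1\|_{L_2(\alpha)}\le3\delta$. Thus
\begin{equation}\label{eq1}
|\bar u-u|\le\delta^2u+3\delta v .
\end{equation}
Since $\bar h-u=(g^p-1)u+g^p(h-u)$, we also have
\begin{equation}\label{eq2}
\bar v\le\|\bar h-u\|_{L_2(\alpha')}\le\sqrt\gamma\,(\delta u+\gamma v)\le1.01\,\delta u+(1+\lambda/100)\,v .
\end{equation}

Write $M=M_{b',z}$ and $\ell=1-M1$ on $A_z$. By \eqref{eqEscape}, $\alpha'(\ell^2)\le\alpha'(\ell)\le\delta^2$. Self-adjointness gives $u'=\bar u-\alpha'(\ell\bar h)$, and so
\begin{equation}\label{eq3}
|u'-\bar u|\le\delta^2\bar u+\delta\bar v .
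\end{equation}
Apply \eqref{eqLocal} to a function $f$ which vanishes outside $A_z$ and satisfies $\alpha'(f)=0$. This gives $0\le\alpha'(fMf)\le(1-\lambda)\alpha'(f^2)$. Hence the compression of $M$ to the centered functions has norm at most $1-\lambda$. From $h'=\bar u(1-\ell)+M(\bar h-\bar u)$ we obtain
\begin{equation}\label{eq4}
v'\le\delta\bar u+(1-\lambda)\bar v .
\end{equation}
Inequalities \eqref{eq1}--\eqref{eq3} imply \eqref{eqMean}. Inequalities \eqref{eq1}, \eqref{eq2} and \eqref{eq4} imply $v'\le3\delta u+(1-3\lambda/4)v$. Since $3\delta=3\lambda\omega/8$, it follows that
\[
v'-\omega u'\le\Big(1-\frac{3\lambda}4+5\delta\omega\Big)v-\Big(1-\frac{3\lambda}8-4\delta^2\Big)\omega u .
\]
This yields \eqref{eqCone}, because $5\delta\omega\le\lambda/4$ and $4\delta^2\le\lambda/8$.
\end{proof}

Fix $b\in(a,\beta]$ and put $r(z)=\pi_b(z)/\pi_a(z)$. This ratio may be exponentially large or small. We show next that the weight of a cooling path started in $A_z$ estimates it with a small relative error. Define
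\[
R_z(y)=\frac{W(y)}{r(z)}\,1\{y_0,\dots,y_n\in A_z\}.
\]

\begin{prop}\label{propCool}
Let $Y$ be a cooling path with $Y_0\sim\mu_a^z$. Then
\[
\E\,|R_z(Y)-1|\le\frac1{16},\qquad\text{and}\qquad\E[R_z(Y)f(Y_n)]\le\mu_b^z(f)\quad\text{for all }f\ge0.
\]
\end{prop}

\begin{proof}
Let $\alpha_k=\mu_{b_k}^z$ and $g_k=d\alpha_k/d\alpha_{k-1}=e^{-\tau H}/\alpha_{k-1}(e^{-\tau H})$. By Jensen's inequality and \eqref{eqn}, the denominator is at least $e^{-\tau L}\ge1/\gamma$, so $g_k\le\gamma$. The map $t\mapsto e^{-\tau t}$ is $\tau$-Lipschitz on $[0,\infty)$, so
\[
\|g_k-1\|_{L_2(\alpha_{k-1})}^2\le\gamma^2\tau^2L\le2\beta^2L/n^2\le\delta^2 .
\]
Thus Lemma \ref{lemCone} applies to each step. On the event that $Y$ stays in $A_z$ we have $R_z(Y)=\prod_{k=1}^ng_k(Y_{k-1})$. For $p\in\{0,1\}$ define $h_0=1$ and $h_k=M_{b_k,z}(g_k^ph_{k-1})$. By self-adjointness and induction on the number of steps,
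\[
\E[R_z(Y)^{p+1}f(Y_n)]=\alpha_n(h_nf).
\]
For $p=0$ we have $h_n\le1$, which is the second claim.

Let $u_k,v_k$ be the mean and standard deviation of $h_k$ under $\alpha_k$. As $u_0=1$ and $v_0=0$, \eqref{eqCone} gives $v_k\le\omega u_k$ for all $k$. Then \eqref{eqMean} gives $|u_k-u_{k-1}|\le44\delta^2u_{k-1}/\lambda$. Since $44n\delta^2/\lambda=88\cdot10^{-5}$, we get $|u_n-1|\le10^{-3}$ for both values of $p$. Hence $\E[(R_z(Y)-1)^2]\le3\cdot10^{-3}\le16^{-2}$.
\end{proof}

\section{Error Bounds from Local Poincar\'e Inequalities}\label{secMain}

\subsection{The Spectral Gap of Tempered Transitions}

We now define the chain on $\mathcal Z$. Fix a threshold $\theta\in(0,1]$ and choose
\begin{equation}\label{eqs}
s=\Big\lceil\frac2\lambda\log\frac{10}\theta\Big\rceil .
\end{equation}
The function $\sigma_z=M_{a,z}^s1$ is the probability that the chain $K_a$ starts in $A_z$ and stays there for $s$ steps. Let
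\[
Q(z,z')=\mu_a^z(\sigma_z\,P\sigma_{z'}).
\]
This is the probability that a step of $\hat P=K_a^sPK_a^s$, started from $\mu_a^z$, spends its first $s$ moves in $A_z$ and its last $s$ moves in $A_{z'}$. In particular $\sum_{z'}Q(z,z')\le1$. Write $z\sim z'$ if $z\ne z'$ and both $Q(z,z')$ and $Q(z',z)$ are at least $\theta$. The \emph{mode chain} at $b$ is the Metropolis-Hastings chain with target $\pi_b$ and proposal $Q$, restricted to such pairs. Its Dirichlet form is
\[
\overline\cE_b(\varphi)=\frac12\sum_{z\sim z'}\min\big(\pi_b(z)Q(z,z'),\,\pi_b(z')Q(z',z)\big)\,(\varphi(z)-\varphi(z'))^2,
\]
where the sum runs over ordered pairs. By reversibility, the flow
\[
F(z,z')=\pi_a(z)Q(z,z')=\mu_a(\sigma_zP\sigma_{z'})
\]
is symmetric. So the minimum in $\overline\cE_b$ equals $F(z,z')\min(r(z),r(z'))$.

A transition from $z$ to $z'$ is a rare event, and conditioning on it could place the particle where cooling fails. The next lemma rules this out.

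\begin{lem}\label{lemWarm}
For $z\sim z'$ there is a measure $\Gamma_{z,z'}\le\mu_a(dy)\hat P(y,dy')$ on $A_z\times A_{z'}$ with total mass at least $\frac{15}{16}F(z,z')$, whose marginals are bounded by $2F(z,z')\mu_a^z$ and $2F(z,z')\mu_a^{z'}$.
\end{lem}

\begin{proof}
Write $F=F(z,z')$ and $Q=Q(z,z')$. The measure $\mu_a(dy)\,(M_{a,z}^sPM_{a,z'}^s)(y,dy')$ lives on $A_z\times A_{z'}$, is dominated by $\mu_a(dy)\hat P(y,dy')$ and has mass $F$. Its first marginal is $\pi_a(z)\,h\,\mu_a^z$ with $h=M_{a,z}^s(P\sigma_{z'})$, and $\mu_a^z(h)=Q$. Apply \eqref{eqCone} $s$ times with $g=1$. Since $0\le P\sigma_{z'}\le1$ and $Q\ge\theta$, we get
\[
\|h-Q\|_{L_2(\mu_a^z)}\le\omega Q+(1-\lambda/2)^s\le\omega Q+\theta/10\le Q/8 .
\]
On $\{h>2Q\}$ we have $h\le2(h-Q)^2/Q$. Removing the pairs $(y,y')$ with $h(y)>2Q$ therefore removes mass at most $F/32$. Afterwards the first marginal is at most $2F\mu_a^z$. By reversibility the same argument applies to the second marginal. Let $\Gamma_{z,z'}$ be what remains after both removals.
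\end{proof}

Our mutation kernel is the positive $\mu_b$-reversible kernel
\[
S_b=\tfrac12I+\tfrac14K_b+\tfrac14T_b .
\]

\begin{thm}\label{thmGap}
Let Assumptions \ref{assEnergy}--\ref{assMeta} hold, choose $n$ and $s$ as in \eqref{eqn} and \eqref{eqs}, and let $b\in(a,\beta]$. For $f\in L_2(\mu_b)$ and $\varphi(z)=\mu_b^z(f)$ we have
\begin{equation}\label{eqCompare}
\overline\cE_b(\varphi)\le6\,\cE_{T_b}(f)+\frac{12}\lambda\,\cE_{K_b}(f).
\end{equation}
If the mode chain at $b$ has spectral gap at least $\rho\in(0,1]$, then $S_b$ has spectral gap at least $\lambda\rho/52$.
\end{thm}

\begin{proof}
Fix $z\sim z'$ and write $F=F(z,z')$. Let $\E_{z,z'}$ denote integration when $(Y_0,Y_0')$ is distributed according to the finite measure $\Gamma_{z,z'}$ and $Y,Y'$ are conditionally independent cooling paths from these points. Put
\[
\bar R=\min(1,R_z(Y)),\qquad\bar R'=\min(1,R_{z'}(Y')).
\]
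We have $\bar R\bar R'\ge1-(1-\bar R)-(1-\bar R')$. Lemma \ref{lemWarm} and Proposition \ref{propCool} therefore give
\[
\E_{z,z'}[\bar R\bar R']\ge\frac{15}{16}F-2\cdot\frac{2F}{16}\ge\frac F2 .
\]
They also give
\[
\E_{z,z'}\big[\bar R\,(f(Y_n)-\varphi(z))^2\big]\le2F\Var_{\mu_b^z}(f),
\]
and likewise for $Y'$. Multiply the inequality
\[
(\varphi(z)-\varphi(z'))^2\le3(f(Y_n)-f(Y_n'))^2+3(f(Y_n)-\varphi(z))^2+3(f(Y_n')-\varphi(z'))^2
\]
by $\bar R\bar R'$ and integrate. We obtain
\begin{equation}\label{eqEdge}
\begin{aligned}
\frac F2(\varphi(z)-\varphi(z'))^2\le{}&3\,\E_{z,z'}\big[\bar R\bar R'(f(Y_n)-f(Y_n'))^2\big]\\
&+6F\big(\Var_{\mu_b^z}(f)+\Var_{\mu_b^{z'}}(f)\big).
\end{aligned}
\end{equation}

Now multiply \eqref{eqEdge} by $\min(r(z),r(z'))$ and sum over the ordered pairs $z\sim z'$. The left hand side becomes $\overline\cE_b(\varphi)$. For the first term on the right, note that $W(Y)\ge r(z)\bar R$ and $W(Y')\ge r(z')\bar R'$, so that
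\[
\min(r(z),r(z'))\,\bar R\bar R'\le\min(W(Y),W(Y')).
\]
The measures $\Gamma_{z,z'}$ live on disjoint sets, so their sum is at most $\mu_a(dy)\hat P(y,dy')$. By \eqref{eqTT}, the first terms add up to at most $6\cE_{T_b}(f)$. For the second term we use the symmetry of $F$ and
\[
\sum_{z'}F(z,z')\min(r(z),r(z'))\le\pi_a(z)r(z)=\pi_b(z).
\]
Hence the second terms add up to at most $12\sum_z\pi_b(z)\Var_{\mu_b^z}(f)$, and \eqref{eqLocal} gives \eqref{eqCompare}. Finally,
\[
\Var_{\mu_b}(f)=\Var_{\pi_b}(\varphi)+\sum_z\pi_b(z)\Var_{\mu_b^z}(f)\le\frac{\overline\cE_b(\varphi)}\rho+\frac{\cE_{K_b}(f)}\lambda .
\]
By \eqref{eqCompare} this is at most $\frac{13}{\lambda\rho}(\cE_{T_b}(f)+\cE_{K_b}(f))=\frac{52}{\lambda\rho}\cE_{S_b}(f)$.
\end{proof}

\subsection{Explicit Error Bounds}

Global mixing of the original dynamics is needed only up to the turning point.

\begin{ass}\label{assGap}
There is $\rho\in(0,1]$ such that $K_b$ has spectral gap at least $\rho$ for all $b\in[0,a]$, and the mode chain has spectral gap at least $\rho$ for all $b\in(a,\beta]$.
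\end{ass}

\begin{thm}\label{thmError}
Let Assumptions \ref{assEnergy}--\ref{assGap} hold and choose $n$ and $s$ as in \eqref{eqn} and \eqref{eqs}. Run the particle system with $J=\lceil\beta L\rceil$ levels, $N\ge52(J+1)$ particles and
\[
\hat K_j=\begin{cases}K_{\beta_j}^t&\text{if }\beta_j\le a,\\ S_{\beta_j}^t&\text{if }\beta_j>a,\end{cases}\qquad t=\Big\lceil\frac{156}{\lambda\rho}\Big\rceil .
\]
Then the error bounds \eqref{eqSMC} hold. In particular, for $\varepsilon\in(0,1]$ the bounds
\begin{equation}\label{eqAcc}
\E\big[(\eta_J^N(f)-\mu_\beta(f))^2\big]\le\varepsilon^2\|f-\mu_\beta(f)\|_{\sup}^2,\qquad\E\big[(\nu_J^N(1)-1)^2\big]\le\varepsilon^2
\end{equation}
are achieved with $O(\beta^2L^2/(\lambda\rho\varepsilon^2))$ steps of $P$ and with
\[
O\Big(\frac{\beta^2L^2\,\big(\beta^2L+\log(1/\theta)\big)}{\lambda^2\rho\,\varepsilon^2}\Big)
\]
samples from $\mu_0$, steps of the kernels $K_b$ and evaluations of $H$. The implied constants are universal.
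\end{thm}

\begin{proof}
By Theorem \ref{thmGap} and positivity, each $\hat K_j$ contracts centered functions by the factor $(1-\lambda\rho/52)^t\le e^{-3}$. So Proposition \ref{propSMC} applies. For \eqref{eqAcc} take $N=\lceil106(J+1)/\varepsilon^2\rceil$. The algorithm makes $NJt$ steps of the kernels $K_b$ or $S_b$. A step of $S_b$ uses at most $2n+2s$ steps of the kernels $K_b$, $2n$ evaluations of $H$ and one step of $P$.
\end{proof}

\section{Dimension Dependence}\label{secDim}

In this section $E=E_1\times\dots\times E_d$, each $E_i$ is partitioned into finitely many cells, and the modes are the products of cells. We say that a probability measure $\mu$ on $E$ satisfies the Efron-Stein inequality with constant $D\ge1$ if
\begin{equation}\label{eqES}
\Var_\mu(f)\le D\sum_{i=1}^d\mu\big(\Var_\mu(f\,|\,x_j,\ j\ne i)\big)\qquad\text{for all }f\in L_2(\mu).
\end{equation}
Product measures satisfy \eqref{eqES} with $D=1$.

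\begin{lem}\label{lemES}
Assume that $\mu_b$ satisfies \eqref{eqES} and that $Q(z,z')\ge\theta$ whenever $z$ and $z'$ differ in exactly one coordinate. Then the mode chain at $b$ has spectral gap at least $\theta/D$.
\end{lem}

\begin{proof}
Apply \eqref{eqES} to $f=\sum_z\varphi(z)1_{A_z}$. The $i$-th term equals $\frac12\E[(f(X)-f(X'))^2]$, where $X\sim\mu_b$ and $X'$ arises by redrawing $X_i$ from its conditional law. Both $X$ and $X'$ have law $\mu_b$. So the probability that $X\in A_z$ and $X'\in A_{z'}$ is at most $\min(\pi_b(z),\pi_b(z'))$, and it vanishes unless $z$ and $z'$ agree outside coordinate $i$. Summing over $i$ gives $\Var_{\pi_b}(\varphi)\le D\,\overline\cE_b(\varphi)/\theta$.
\end{proof}

\subsection{Product Measures}

We first take up the product setting of \cite[Section 6]{S12a}, now with multimodal factors. Each factor is a model $(E_i,\mu_{0,i},U_i,K_{b,i})$ as in Section \ref{secPrelim}, with energy $U_i\ge0$. The factors may differ from each other and may depend on $\beta$. Let
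\[
\mu_0=\bigotimes_i\mu_{0,i},\qquad H(x)=\sum_iU_i(x_i),\qquad K_b=\bigotimes_iK_{b,i}.
\]

\begin{thm}\label{thmProduct}
Assume that there are $c\ge1$ and $\lambda\in(0,1]$ such that for every factor, every cell of that factor and every $b\in[0,\beta]$:
\begin{itemize}
\item[(i)] The cell has $\mu_{0,i}$-mass at least $1/c$. Under $\mu_{b,i}$ conditioned on the cell, the mean and the variance of $U_i$ are at most $c$.
\item[(ii)] $K_{b,i}$ satisfies the local Poincar\'e inequality \eqref{eqLocal} with constant $\lambda$.
\item[(iii)] The probability \eqref{eqEscape} that $K_{b,i}$ leaves the cell is at most $ce^{-b/c}$.
\item[(iv)] $K_{b,i}$ has spectral gap at least $e^{-cb}/c$.
\end{itemize}
Then the parameters of the algorithm can be chosen in terms of $c,\lambda,d,\beta$ and $\varepsilon\in(0,1]$ such that \eqref{eqAcc} holds with at most $(2d\beta/\lambda)^C\varepsilon^{-2}$ samples from $\mu_0$, steps of the kernels $K_b$ and evaluations of $H$. The exponent $C$ depends only on $c$.
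\end{thm}

\begin{proof}
Let $a=C_1\log(2d\beta/\lambda)$ with $C_1=C_1(c)$ to be fixed, and let $w=e^{-ca}/c$. By (iv) and positivity, $K_b$ has spectral gap at least $w$ for $b\le\min(a,\beta)$. If $a\ge\beta$, the claim follows from Proposition \ref{propSMC} with powers of the $K_b$ as mutation kernels. So let $a<\beta$. Each factor has at most $m=\lfloor c\rfloor$ cells. Put
\[
\theta=\frac{(w/2)^{m+2}}{4m},\qquad P=\frac1m\sum_{j=0}^{m-1}K_a^{s+j},
\]
with $s$ as in \eqref{eqs}.

Assumption \ref{assEnergy} holds with $L=cd$. Condition (ii) says that $0\le K_{b,i}\le(1-\lambda)I+\lambda\Pi_{b,i}$ as operators. Tensor products preserve the order of positive operators, so
\[
K_b\le\bigotimes_i\big((1-\lambda)I+\lambda\Pi_{b,i}\big)\le(1-\lambda)I+\lambda\Pi_b .
\]
This is Assumption \ref{assLocal}. By (iii), \eqref{eqEscape} holds with $\kappa=cde^{-a/c}$. Moreover, $s$ is at most a constant depending on $c$ times $(1+a)/\lambda$. We can therefore fix $C_1$ so large that Assumption \ref{assMeta} holds and $(3s+m)\kappa\le1/2$.

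It remains to show that $Q(z,z')\ge\theta$ if $z$ and $z'$ differ only in coordinate $i$. Consider first this factor, and write $K=K_{a,i}$ and $\mu=\mu_{a,i}$. Let $\sigma,\sigma'$ be the $s$-step survival probabilities in the cells $z_i$ and $z_i'$. By (i) and Jensen's inequality each cell has $\mu$-mass at least $w$. So $\mu(\sigma),\mu(\sigma')\ge w/2$ by \eqref{eqSurvive}.

By (ii) and the min-max principle, the spectrum of $K$ in $(1-\lambda,1]$ consists of at most $m$ eigenvalues, counted with multiplicity. By (iv) the eigenvalue $1$ is simple and the others, say $\xi_1,\dots,\xi_k$ with $k<m$, are at most $1-w$. We remove them with a polynomial, as in Tur\'an's power sum method \cite{T84}. The polynomial $\psi(\xi)=\prod_{l\le k}(\xi-\xi_l)/(1-\xi_l)$ satisfies $\psi(1)=1$ and $|\psi|\le w^{-m}$ on $[0,1]$. The spectral theorem and \eqref{eqs} give
\[
\mu\big(\sigma\,K^s\psi(K)\sigma'\big)\ge\mu(\sigma)\mu(\sigma')-(1-\lambda)^sw^{-m}\ge w^2/8 .
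\]
The absolute values of the coefficients of $\psi$ sum to at most $(2/w)^m$, and all the numbers $\mu(\sigma K^{s+j}\sigma')$ are nonnegative. So there is $j<m$ with
\[
\mu(\sigma K^{s+j}\sigma')\ge\frac{w^2}8\Big(\frac w2\Big)^m=2m\theta .
\]

For this $j$, the quantity $\mu_a^z(\sigma_zK_a^{s+j}\sigma_{z'})$ is a product over the coordinates. Coordinate $i$ contributes at least $2m\theta$. The other coordinates together contribute at least the probability that they all stay in their cells for $3s+j$ steps, which is at least $1-(3s+m)\kappa\ge1/2$. Hence $Q(z,z')\ge\theta$.

By Lemma \ref{lemES}, Assumption \ref{assGap} holds with $\rho=\theta$. The quantities $L$, $s$ and $1/\theta$ are bounded by powers of $2d\beta/\lambda$, and a step of $P$ takes at most $s+m$ steps of $K_a$. Theorem \ref{thmError} completes the proof.
\end{proof}

\subsection{Interacting Diffusions}

Let $E=(\mathbb R/\mathbb Z)^d$ and let $\mu_0$ be the uniform distribution. Let $U\ge0$ be a smooth function on the circle with nondegenerate critical points and at least two local minima. Let $V$ be a smooth function on $E$ with $\min V=0$ and
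\begin{equation}\label{eqV}
\|\partial_iV\|_{\sup}\le c,\qquad\sum_{j\ne i}\|\partial_i\partial_jV\|_{\sup}\le c\qquad\text{for all }i.
\end{equation}
We take $H(x)=\sum_iU(x_i)+V(x)/\beta$, so that
\[
\mu_\beta(dx)\propto\exp\Big(-\beta\sum_{i=1}^dU(x_i)-V(x)\Big)dx .
\]
Here the barriers are of order $\beta$, while the interaction changes the relative weight of adjacent modes by a bounded factor. The dynamics is the Langevin diffusion with generator $\cL_b=\Delta-b\nabla H\cdot\nabla$, which we assume to be simulated exactly, and $K_b=e^{\cL_b}$. The cells are the arcs between consecutive local maxima of $U$.

\begin{thm}\label{thmLangevin}
Assume \eqref{eqV}, and assume that all the measures $\mu_b$ and $\mu_b^z$ with $b\in[0,\beta]$ satisfy \eqref{eqES} with constant $D$. Then the parameters of the algorithm can be chosen in terms of $U,c,D,d,\beta$ and $\varepsilon\in(0,1]$ such that \eqref{eqAcc} holds and the total diffusion time, the number of samples from $\mu_0$ and the number of evaluations of $H$ are at most $(2d\beta D)^C\varepsilon^{-2}$. The exponent $C$ depends only on $U$ and $c$.
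\end{thm}

The hypothesis \eqref{eqES} concerns exact conditional updates, which do not see the barriers of $U$. By Wu \cite[Theorem 2.1]{W06}, it holds with $D=1/(1-\varrho)$ if the Dobrushin interdependence matrix has spectral radius $\varrho<1$. For $\mu_b$ and $\mu_b^z$ the entries of this matrix are at most $\frac14\|\partial_i\partial_jV\|_{\sup}$. So if the sums in \eqref{eqV} are at most $2$, we may take $D=2$ for all $U$, $d$ and $\beta$.

\begin{proof}[Proof of Theorem \ref{thmLangevin}]
In this proof $C$ denotes constants which depend only on $U$ and $c$ and may change from line to line. Let $\zeta_b\propto e^{-bU}dx$ be the one-site measure. By \eqref{eqV}, the conditional law of one coordinate under $\mu_b$ has a density between $1/C$ and $C$ with respect to $\zeta_b$. The same holds under $\mu_b^z$ with respect to $\zeta_b$ conditioned on the corresponding arc.\medskip

\emph{Step 1: Poincar\'e inequalities.} Let $I$ be an arc with minimum $x_I$, and let $x\in I$. Between $x_I$ and $x$ the function $U$ is at most $U(x)$, so by the Cauchy-Schwarz inequality
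\[
e^{-bU(x)}(f(x)-f(x_I))^2\le\int_If'(y)^2e^{-bU(y)}dy .
\]
Thus $\zeta_b(\cdot\,|I)$ satisfies a Poincar\'e inequality with constant $1$. Together with \eqref{eqES} for the measures $\mu_b^z$, this gives $\|f-\Pi_bf\|^2\le CD\,\mu_b(|\nabla f|^2)$, with norms in $L_2(\mu_b)$. Split $f=f_1+f_2$, where $f_1$ is the projection onto the spectral subspace of $-\cL_b$ for $[0,1]$. Since $1-e^{-\xi}\ge\frac12\min(\xi,1)$,
\[
\|f-\Pi_bf\|^2\le2CD\,\mu_b(|\nabla f_1|^2)+2\|f_2\|^2\le CD\,\cE_{K_b}(f).
\]
So Assumption \ref{assLocal} holds with $\lambda=1/(CD)$. The measure $\zeta_b$ itself has Poincar\'e constant at most $e^{Cb}$. The same argument therefore shows that $K_b$ has spectral gap at least $e^{-Cb}/(CD)$. Since $0\le H\le Cd$, Assumption \ref{assEnergy} holds with $L=Cd^2$.\medskip

\emph{Step 2: Metastability.} For each arc $I$ fix a smooth function $\chi_I$ with values in $[0,1]$ which is supported in the interior of $I$ and equals $1$ near $x_I$. Then $\zeta_b(\chi_I\ne1\,|\,I)\le Ce^{-b/C}$. For a mode $z$ let $\chi(x)=\prod_i\chi_{z_i}(x_i)$. For $K=e^{t\cL_b}$ with $t\le1$,
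\begin{equation}\label{eqLeak}
\begin{aligned}
\int_{A_z}K(x,E\setminus A_z)\,\mu_b(dx)=\cE_K(1_{A_z})&\le2\mu_b(|\nabla\chi|^2)+2\mu_b\big((1_{A_z}-\chi)^2\big)\\
&\le Cd\,e^{-b/C}\pi_b(z).
\end{aligned}
\end{equation}
Thus \eqref{eqEscape} holds with $\kappa=Cd\,e^{-a/C}$. This step uses only the first bound in \eqref{eqV}.\medskip

\emph{Step 3: Transitions at the turning point.} Let $a<\beta$ be larger than a constant depending on $U$, and put $P=e^{\cL_a/a}$. We claim that there is $C_2=C_2(U,c)$ such that, if $s\kappa\le1/C_2$, then
\begin{equation}\label{eqQ}
Q(z,z')\ge e^{-C_2a}
\end{equation}
whenever $z$ and $z'$ differ in exactly one coordinate $i$.

Let $I,I'$ be the two arcs in this coordinate. Let $O\subset I$ and $O'\subset I'$ be the intervals of radius $a^{-1/2}$ around their minima $x_I,x_{I'}\in[0,1)$. Let $\tilde\mu$ be the conditional law under $\mu_a$ of the other coordinates given $x_i=x_I$, and let $\tilde A$ be the product of their arcs. Define
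\[
\alpha=\mathrm{Unif}(O)\otimes\tilde\mu(\cdot\,|\tilde A),\qquad\alpha'=\mathrm{Unif}(O')\otimes\tilde\mu(\cdot\,|\tilde A).
\]
As the minima are nondegenerate, $\zeta_a(\cdot\,|I)$ has density at least $\sqrt a/C$ on $O$, and likewise for $I'$. With \eqref{eqV} this gives $\alpha\le C\mu_a^z$ and $\alpha'\le C\mu_a^{z'}$.

Consider an auxiliary diffusion $X$ on the time interval $[0,1/a]$ with initial law $\alpha$, and denote its expectation by $\tilde\E$. Its $i$-th coordinate is $\sqrt2$ times a Brownian motion plus the constant drift $a(x_{I'}-x_I)$. Independently, the other coordinates follow the Langevin diffusion for $\tilde\mu$. At time $1/a$, the $i$-th coordinate lies in $O'$ with probability at least $1/4$, and its density is at most $\sqrt a/2$. The other coordinates lie in $\tilde A$ with probability at least $1-\kappa$, by \eqref{eqLeak} in dimension $d-1$. By the stationarity of $\tilde\mu$, their law restricted to $\tilde A$ is at most $\tilde\mu(\cdot\,|\tilde A)$. So for $C_2$ large the law of $X_{1/a}$ restricted to $O'\times\tilde A$ has mass at least $1/5$, and it is bounded by $\alpha'$. For $\Phi=\sigma_z(X_0)\sigma_{z'}(X_{1/a})\in[0,1]$, inequality \eqref{eqSurvive} now gives
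\[
\tilde\E[\Phi]\ge\tfrac15-Cs\kappa\ge\tfrac1{10}.
\]

The drift of $X$ differs from $-a\nabla H$ by at most $Ca$ in coordinate $i$, and by at most $\|\partial_i\partial_jV\|_{\sup}$ in coordinate $j\ne i$. By \eqref{eqV} the difference has Euclidean norm at most $Ca$. Let $\E_\alpha$ refer to the diffusion with generator $\cL_a$ and initial law $\alpha$. By Girsanov's theorem, the density of the auxiliary law with respect to this one has second moment at most $\exp(Ca^2\cdot a^{-1})$. The Cauchy-Schwarz inequality yields $\tilde\E[\Phi]^2\le e^{Ca}\E_\alpha[\Phi]$. Since $\alpha\le C\mu_a^z$, we have $\E_\alpha[\Phi]\le CQ(z,z')$. This proves \eqref{eqQ}.\medskip

\emph{Step 4: Choice of parameters.} Let $a=C_1\log(2d\beta D)$ and $\theta=e^{-C_2a}$. Then $s\le CDa$. For $C_1=C_1(U,c)$ large enough, Assumption \ref{assMeta} holds and $s\kappa\le1/C_2$. If $a\ge\beta$, Step 1 and Proposition \ref{propSMC} give the result without tempered transitions. Otherwise Step 1, \eqref{eqQ} and Lemma \ref{lemES} give Assumption \ref{assGap} with $\rho=e^{-Ca}/(CD)$, and Theorem \ref{thmError} applies.
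\end{proof}

\subsection{Lower Bounds for Other Tempering Methods}

Finally we show that the standard algorithms can fail under the assumptions of Theorem \ref{thmProduct}. Consider $d$ independent two-level systems with Arrhenius rates. Let $E=\{0,1\}^d$, let $\mu_0$ be uniform and let $H(x)=3\beta^{-1}\sum_ix_i$. The kernel $K_b$ independently redraws each coordinate with probability $e^{-b}$ from its marginal under $\mu_b$. With singletons as cells, Theorem \ref{thmProduct} applies with $c=3$ and $\lambda=1$.

We allow any deterministic levels $0=\beta_0<\dots<\beta_J=\beta$. Simulated tempering is taken with equal weights for the levels. Each of its steps either applies the kernel of the current level or makes a reversible change of level with the state fixed. Each step of parallel tempering either applies its kernel to one replica or attempts a Metropolis swap of two replicas, the choice being independent of the state. Part (ii) below is a bottleneck argument of the type used by Woodard, Schmidler and Huber \cite{WSH09b}.

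\begin{prop}\label{propLower}
Let $B=\{x:\sum_ix_i\le d/8\}$ and $\varepsilon_0=e^{-d/5}+de^{-\beta/100}$. Then $\mu_\beta(B)\ge1-e^{-d/100}$, and:
\begin{itemize}
\item[(i)] If the particle system of Section \ref{secIPS} uses fixed powers of the $K_{\beta_j}$ as mutation kernels, with $\mathcal T$ kernel steps in total, then $\mathbb P[\eta_J^N(B)>0]\le(N+\mathcal T)\,\varepsilon_0$.
\item[(ii)] The spectral gaps of simulated tempering and of parallel tempering are at most $(J+1)^2\varepsilon_0/\mu_\beta(B)$.
\end{itemize}
\end{prop}

\begin{proof}
Under $\mu_\beta$ each coordinate equals $1$ with probability less than $1/20$, so Hoeffding's inequality gives the bound on $\mu_\beta(B)$. Call a level hot if $\beta_j\le\beta/100$, and cold otherwise. At a hot level each coordinate equals $1$ with probability at least $0.49$. By Hoeffding's inequality, every product measure with this property gives $B$ mass at most $e^{-d/4}$. At a cold level, a kernel step changes the state with probability at most $de^{-\beta/100}$.

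(i) In the resampling at level $j$, any given particle is drawn with probability at most $N^{-1}e^{3d(\beta_j-\beta_{j-1})/\beta}$. By induction, the law of each particle at level $j$ is bounded by $e^{3d\beta_j/\beta}\mu_0\hat K_1\cdots\hat K_j$. At the last hot level, $\mu_0\hat K_1\cdots\hat K_j$ is a product measure of the kind just described. So some particle lies in $B$ at that level with probability at most $Ne^{0.03d}e^{-d/4}\le Ne^{-d/5}$. Resampling creates no new states, and the later kernel steps do so with probability at most $\mathcal Tde^{-\beta/100}$.

(ii) For simulated tempering let $\mathcal O$ be the event that the level is cold and the state lies in $B$. A step leaving $\mathcal O$ either changes the state at a cold level or ends in $B$ at a hot level. So the stationary flow out of $\mathcal O$ is at most $\varepsilon_0$. The event $\mathcal O$ has probability at least $\mu_\beta(B)/(J+1)$, and its complement has probability at least $1/(J+1)$.

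For parallel tempering let $\mathcal O$ be the event that no cold replica lies in $B$. Conditioning on $\mathcal O$ does not affect the hot replicas, so the conditional probability of leaving $\mathcal O$ in one step is at most $\varepsilon_0$. The complement of $\mathcal O$ has probability at least $\mu_\beta(B)$. In both cases the test function $1_{\mathcal O}$ gives the claim.
\end{proof}

For $\beta=d$, the three standard methods thus need an effort exponential in $d$, while Theorem \ref{thmProduct} gives a polynomial cost with the same kernels.\bigskip

The example also shows that some condition of gradual freezing, such as (iii) and (iv) in Theorem \ref{thmProduct}, cannot be avoided. Replace $K_b$ by exact sampling from $\mu_b$ for $b\le\beta/100$, and by the identity for larger $b$. Each factor still mixes locally and has two modes of weight bounded below. But a kernel step from outside $B$, or a sample from $\mu_0$, now lands in $B$ with probability at most $e^{-d/4}$. Any algorithm which generates states only in these two ways needs exponentially many steps to find $B$ with constant probability.

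\begin{thebibliography}{99}

\bibitem{AIJSW26} A. Agarwal, G. Iyer, A. Jameson, S. Son and W. Wimmer, \textit{Convergence of Langevin AIS for multimodal distributions}, arXiv:2604.17526, 2026.

\bibitem{BFH12} G. Behrens, N. Friel and M. Hurn, \textit{Tuning tempered transitions}, Statistics and Computing, 22, 65-78, 2012.

\bibitem{BCJ14} A. Beskos, D. Crisan and A. Jasra, \textit{On the stability of sequential Monte Carlo methods in high dimensions}, Annals of Applied Probability, 24, 1396-1445, 2014.

\bibitem{CDG11} F. C\'erou, P. Del Moral and A. Guyader, \textit{A nonasymptotic theorem for unnormalized Feynman-Kac particle models}, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 47, 629-649, 2011.

\bibitem{DDJ06} P. Del Moral, A. Doucet and A. Jasra, \textit{Sequential Monte Carlo samplers}, Journal of the Royal Statistical Society B, 68, 411-436, 2006.

\bibitem{EM13} A. Eberle and C. Marinelli, \textit{Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods}, Probability Theory and Related Fields, 155, 665-701, 2013.

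\bibitem{GLR18} R. Ge, H. Lee and A. Risteski, \textit{Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition}, arXiv:1812.00793, 2018.

\bibitem{HIS25} R. Han, G. Iyer and D. Slep\v{c}ev, \textit{Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo}, arXiv:2508.02763, 2025.

\bibitem{JSTV04} M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda, \textit{Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains}, Annals of Applied Probability, 14, 1741-1765, 2004.

\bibitem{LLLP12} C. Le Bris, T. Leli\`evre, M. Luskin and D. Perez, \textit{A mathematical formalization of the parallel replica dynamics}, Monte Carlo Methods and Applications, 18, 119-146, 2012.

\bibitem{LS24} H. Lee and M. Santana-Gijzen, \textit{Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition}, arXiv:2405.19553, 2024.

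\bibitem{LCV26} Y. Le Fay, N. Chopin and M. Vihola, \textit{On the complexity of standard and waste-free SMC samplers}, arXiv:2604.03352, 2026.

\bibitem{MMS23} J. Marion, J. Mathews and S. C. Schmidler, \textit{Finite-sample complexity of sequential Monte Carlo estimators}, Annals of Statistics, 51, 1357-1375, 2023.

\bibitem{MS24} J. Mathews and S. C. Schmidler, \textit{Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions}, Annals of Applied Probability, 34, 1199-1223, 2024.

\bibitem{N96} R. M. Neal, \textit{Sampling from multimodal distributions using tempered transitions}, Statistics and Computing, 6, 353-366, 1996.

\bibitem{N01} R. M. Neal, \textit{Annealed importance sampling}, Statistics and Computing, 11, 125-139, 2001.

\bibitem{PJT19} D. Paulin, A. Jasra and A. Thiery, \textit{Error bounds for sequential Monte Carlo samplers for multimodal distributions}, Bernoulli, 25, 310-340, 2019.

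\bibitem{S12a} N. Schweizer, \textit{Non-asymptotic error bounds for Sequential MCMC and stability of Feynman-Kac propagators}, arXiv:1204.2382, 2012.

\bibitem{S12b} N. Schweizer, \textit{Non-asymptotic error bounds for Sequential MCMC methods in multimodal settings}, arXiv:1205.6733, 2012.

\bibitem{Son26} S. Son, \textit{Rapid convergence of tempering chains to multimodal Gibbs measures}, arXiv:2604.04823, 2026.

\bibitem{TH01} H. Tjelmeland and B. K. Hegstad, \textit{Mode jumping proposals in MCMC}, Scandinavian Journal of Statistics, 28, 205-223, 2001.

\bibitem{T84} P. Tur\'an, \textit{On a New Method of Analysis and its Applications}, Wiley, New York, 1984.

\bibitem{WD97} D. J. Wales and J. P. K. Doye, \textit{Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms}, Journal of Physical Chemistry A, 101, 5111-5116, 1997.

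\bibitem{WSH09a} D. B. Woodard, S. C. Schmidler and M. Huber, \textit{Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions}, Annals of Applied Probability, 19, 617-640, 2009.

\bibitem{WSH09b} D. B. Woodard, S. C. Schmidler and M. Huber, \textit{Sufficient conditions for torpid mixing of parallel and simulated tempering}, Electronic Journal of Probability, 14, 780-804, 2009.

\bibitem{W06} L. Wu, \textit{Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition}, Annals of Probability, 34, 1960-1989, 2006.

\end{thebibliography}
\end{document}
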